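# Must the Rich Get Richer? Tight Bounds on Robust Fairness for Reweighted Proof-of-Stake Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (SIGMOD 2021) call an incentive protocol $(\varepsilon,\delta)$-fair if a miner with initial share $a$ earns a fraction $(1\pm\varepsilon)a$ of the rewards with probability $1-\delta$. They showed that a biased Proof-of-Stake (PoS) lottery can end in monopoly, ranked Proof-of-Work (PoW) above three PoS designs, and left attacks open. We determine how much fairness can be recovered by reweighting stake.

In our model, an adaptive attacker opens accounts for free and distorts each account's expected reward per round within a factor $\kappa$ of a public scale. The protocol may only multiply each stake by a factor in $[1,K]$. If $K<\kappa$, the attacker can monopolize every protocol. If $K>\kappa$, a new protocol, Floor-PoS, almost surely keeps every honest share bounded away from zero.

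Let $K=(1+\eta)\kappa$ with $\kappa$ fixed and $0<\varepsilon\le\eta\le1$, and let $w$ be the reward per round relative to the initial supply. Floor-PoS is $(\varepsilon,\delta)$-fair at all times after $n$ rewards, provided that $1/n+w\le c\,a\varepsilon\eta/\ln(2/(\varepsilon\delta))$ for a constant $c>0$. Honest initial miners of share at least $a$ are protected against everyone else. Coalitions of that size cannot gain against such miners, and later entrants of that size keep their shares.

For $a,\varepsilon\le1/10$ and small $\delta\le\varepsilon$, this condition is optimal up to a constant factor among all protocols in the model. PoW with the same reweighting power needs $\Omega(\ln(1/\delta)/(a\varepsilon^2))$ published proofs of work. Thus, with small rewards, PoS has a quadratically better dependence on $\varepsilon$ than PoW.

**Keywords:** Blockchain; Incentive; Robust fairness; PoS; PoW

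## 1 Introduction

### 1.1 Background

A PoS blockchain pays its miners in the resource that decides who is paid next. Early luck therefore persists, and a small advantage in the lottery can compound into control of the ledger.

Huang et al. [1] study these effects through two notions. *Expectational fairness* requires the fraction $\lambda$ of rewards earned by a miner with initial share $a$ to have mean $a$. *Robust fairness* requires $\lambda\in[(1-\varepsilon)a,(1+\varepsilon)a]$ with probability $1-\delta$. For the proportional multi-lottery protocol (ML-PoS), with $n$ blocks and relative block reward $w$, they prove robust fairness when

$$\frac1n+w\le\frac{2a^2\varepsilon^2}{\ln(2/\delta)}.\tag{1}$$

For PoW the same condition suffices without $w$. For the single-lottery protocol of NXT (SL-PoS), they prove that a two-miner game ends in monopoly. Their miners are passive, and they name attacks as future work.

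Two questions remain. How fair can a PoS protocol be? Can it stay fair when its lottery is biased by an attacker?

An obvious idea is to favor accounts that have received too little. However, accounts are free. An attacker can keep her unlucky accounts, collect their compensation, and move the stake of her lucky accounts to fresh keys. If this raises her growth rate at all, the gain compounds.

### 1.2 Contributions

We allow the protocol one instrument: it may multiply each stake by a factor in $[1,K]$ before the lottery is run. The bound $K$ measures the cost in security, since the weight of any coalition relative to the rest rises by at most that factor. The attacker may bias expected rewards in each round within a factor $\kappa$ of a public scale, and may split, merge and rename her accounts.

Our results are as follows.

1. **A protocol.** Let $K=(1+\eta)\kappa$ and $0<\varepsilon\le\eta\le1$. Floor-PoS is robustly fair under attack (Definition 4.1) when $1/n+w$ is at most a $\kappa$-dependent constant times $a\varepsilon\eta/\ln(2/(\varepsilon\delta))$ (Theorem 4.4). For fixed $\eta$, the factor $\varepsilon^2$ in (1) becomes $\varepsilon$, up to a logarithm.
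2. **A matching lower bound.** For $a,\varepsilon\le1/10$ and small $\delta$, every protocol in the model needs $1/n+w=O(a\varepsilon(\varepsilon+\eta)/\ln(1/\delta))$, however it uses the history (Theorem 4.5). The bounds match for fixed $\kappa$ and $\delta\le\varepsilon\le\eta$.
3. **A separation from PoW.** If each block is one proof of work and hash rates are hidden, bounded reweighting cannot remove the factor $\varepsilon^2$ (Theorem 4.6).
4. **A threshold for monopoly.** If $K<\kappa$, an attacker with any positive stake can take over. If $K>\kappa$, Floor-PoS almost surely preserves a positive share for every honest account (Theorem 5.1).

The upper bound applies to SL-PoS. It also applies to selfish mining by an attacker with up to $1/9$ of the stake, in a synchronous longest-chain protocol with checkpoints and a random beacon (Corollary 5.2).

### 1.3 Organization

Section 2 gives the model and the protocol. Sections 3 and 4 treat expectational and robust fairness. Section 5 discusses consequences and limitations, Section 6 reviews related work, and Section 7 concludes. All proofs are in Appendix A.

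## 2 Incentive Models

### 2.1 Biased-Lottery Incentive Model

We measure stake in units of the largest reward that one round can pay, so the initial supply is $S_0=1/w$. Stake is held in finitely many accounts with balances $s_j>0$. The *share* of an account is its balance divided by the current supply. Fix $K,\kappa\ge1$. Each round has four steps.

1. Miners may close accounts and distribute their balances over finitely many new accounts, at no cost.
2. The protocol assigns each account a multiplier $m_j\in[1,K]$, using the public history and possibly public coins. The account's *weight* is $W_j=m_js_j$, and $W=\sum_jW_j$.
3. The attacker, who knows the whole past, chooses a public *step* $\tau\in(0,1/W]$ and the law of a reward vector $(X_j)$ with $X_j\ge0$ and $\sum_jX_j\le1$. The law must satisfy
$$\mathbb E[X_j]\le\kappa\tau W_j\ \text{ for every account},\qquad \mathbb E[X_j]\ge\tau W_j\ \text{ for every honest account}.\tag{2}$$
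4. The rewards are drawn and added to the balances.

An *honest* account is never closed and enjoys the lower bound in (2). The protocol knows $\kappa$. It does not know who owns an account or whether the account is honest. The attacker's accounts have no lower bound, so they may stay offline.

### 2.2 Lotteries Covered by the Model

The *exact lottery* pays one unit to a single account, chosen with probability $W_j/W$. It satisfies (2) with $\kappa=1$ and $\tau=1/W$. With all multipliers equal, it is ML-PoS as analyzed in [1]. The compound protocol (C-PoS) of [1] also has $\kappa=1$.

Suppose that the winner is chosen in proportion to $b_jW_j$, for unknown adaptive factors $b_j\in[1,\beta]$. Then (2) holds with $\tau=1/(\beta W)$ and $\kappa=\beta^2$.

In SL-PoS, the account with the smallest value of $U_j/W_j$ wins, where the $U_j$ are independent and uniform on $[0,1]$.

**Lemma 2.1.** *When all accounts take part, SL-PoS satisfies (2) with $\kappa=2$ and a step computable from the weights.*

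A round can also be a whole *longest-chain epoch* of $P$ slots. After the weights are fixed, a beacon draws one leader per slot, independently and in proportion to weight. An honest leader extends a longest chain that she knows, and her block reaches everyone within the slot. Slots increase strictly along a chain. The attacker sees the whole schedule, withholds and forks at will, and breaks ties. At the end of the epoch a longest published chain becomes final, and each of its new blocks pays $1/P$.

**Lemma 2.2.** *If the attacker's weight is at most one third of the honest weight, a longest-chain epoch satisfies (2) with $\kappa=9/4$ and $\tau=4/(9W)$.*

### 2.3 Floor-PoS Incentive Model

Let $K=(1+\eta)\kappa$ and $0<\varepsilon\le\eta\le1$. If multipliers above $2\kappa$ are available, we do not use them. Set

$$\rho=\Big(1+\frac\eta2\Big)\kappa,\qquad\gamma=\frac\varepsilon{16},\qquad\theta=\frac\eta{8\kappa},\qquad L=\frac1\theta\ln\frac{2K}\gamma.$$

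The protocol keeps an *index* $Z$, which starts at $1$ and is multiplied by $1+\rho\tau$ after each round. For each account it stores the opening balance $\sigma$ and the index at opening. Let $z\ge1$ be the factor by which the index has grown since then. The account's *floor* is

$$\ell=\sigma+(1-\gamma)\sigma(z-1)-Lz.\tag{3}$$

In step 2, Floor-PoS applies two rules, in order, to each account with balance $s$.

- **Restart.** If $s<(1-3\gamma)\sigma z$, treat the account as newly opened, so that $\sigma=s$ and $z=1$.
- **Boost.** If $s<\ell$, use the multiplier $K$. Otherwise use $1$.

The protocol does not depend on $a$, $n$, $w$ or $\delta$.

**Remark.** The design rests on $\kappa<\rho<K$. In expectation, a boosted honest account grows faster than the index, and an unboosted account grows more slowly, whatever the bias. A new account starts $L$ above its floor and is not boosted until it has lost this lead. That loss is what makes renaming unprofitable. The restart rule prevents an offline account from accumulating a large claim.

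## 3 Expectational Fairness

A new Floor-PoS account may earn less than its share in expectation. Some such charge is unavoidable. Say that a protocol is *expectationally fair to every entrant* if each honest account, opened initially or after any history, has expected share at least its opening share after every later round, whatever the other miners do.

**Theorem 3.1.** *Suppose that a protocol on the exact lottery is expectationally fair to every entrant. When no miner changes accounts, each account almost surely wins each round with conditional probability equal to its current share.*

The stakes then follow the Pólya urn of ML-PoS. Hence a reweighting that concentrates rewards better than ML-PoS must give up exact expectational fairness for some entrant.

## 4 Robust Fairness

### 4.1 Definition of Robust Fairness under Attack

Let $N$ be the total reward paid so far, and let $\lambda$ be the fraction of it received by the miner or coalition in question.

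**Definition 4.1.** A protocol is *$(\varepsilon,\delta)$-fair under attack* for share $a$ and integer horizon $n\ge1$ if, for every initial allocation and every attacker, each of the following events has probability at least $1-\delta$.

- **(F1)** A given honest initial account with share $x\ge a$ has $\lambda\ge(1-\varepsilon)x$ whenever $N\ge n$.
- **(F2)** A coalition with initial share $x\ge a$, facing only honest accounts with initial shares at least $a$, has $\lambda\le(1+\varepsilon)x$ whenever $N\ge n$.
- **(F3)** A given honest account, opened with share $x\ge a$ after any history, has a share whose limit inferior is at least $(1-\varepsilon)x$. Here the probability is conditional on that history.

For passive miners, (F1) and (F2) are the two sides of the definition in [1], required at all later times. Condition (F3) keeps the system open. It excludes, for example, paying the founders forever according to their initial shares.

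### 4.2 Robust Fairness for Floor-PoS

The analysis compares every miner with the index. First, a sufficiently large honest account keeps up with it.

**Lemma 4.2.** *Let an honest account be opened or restarted with balance $\sigma$, after any history. Let $D>0$ satisfy $L+D\le\gamma\sigma$. With probability at least $1-(3/\gamma)e^{-\theta D}$, the account is never restarted afterwards, and at all times*

$$s-\sigma\ge(1-2\gamma)\sigma(z-1)-(L+D)z.\tag{4}$$

Second, no strategy outgrows the index, however many accounts it uses.

**Lemma 4.3.** *Fix a history up to step 2 of some round, and a set of miners that exchanges no stake with the others from then on. Let $s_0$ be their total balance at that time, and let $\bar z$ be the subsequent growth factor of the index. For every $D>0$, with probability at least $1-e^{-\theta D}$, their total balance always stays at most*

$$\bar z\Big(\frac{s_0}{1-3\gamma}+D\Big).$$

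*If the round is the first one, the bound improves to $\bar z(s_0+D)$.*

Lemma 4.3 is the main step. We assign each account a value that includes its claim on future boosts. The value is never below the balance, and it equals the balance for a new account. Closing and opening accounts therefore cannot create value.

**Theorem 4.4.** *Let $K=(1+\eta)\kappa$, $0<\varepsilon\le\eta\le1$ and $a,\delta\in(0,1)$. Floor-PoS is $(\varepsilon,\delta)$-fair under attack for share $a$ and horizon $n$ if*

$$\frac1n+w\le\frac{a\varepsilon\eta}{800\,\kappa\ln\frac{50K}{\varepsilon\delta}}.\tag{5}$$

*On the same events, the share stays at least $(1-\varepsilon)x$ at all times in (F1) and (F3), and at most $(1+\varepsilon)x$ at all times in (F2).*

Thus a lottery that is fair in expectation only up to a constant factor can be made robustly fair to any accuracy, once rewards are small enough.

### 4.3 Robust Fairness for Arbitrary PoS Protocols

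**Theorem 4.5.** *There are absolute constants $C,\delta_0>0$ with the following property. Let $\eta\in[0,1]$, $K\le(1+\eta)\kappa$, $a,\varepsilon\in(0,1/10]$ and $0<\delta\le\delta_0$. Every protocol that is $(\varepsilon,\delta)$-fair under attack for share $a$ and horizon $n$ satisfies*

$$\frac1n+w\le C\,\frac{a\varepsilon(\varepsilon+\eta)}{\ln(1/\delta)}.$$

Bounded reweighting cannot make a lucky run too improbable. Such a run violates (F2) if $n$ is small. If $w$ is large, the miner can make her luck permanent by moving to a new account, which (F3) protects.

Consequently, for fixed $\kappa$, $a,\varepsilon\le1/10$, $\varepsilon\le\eta\le1$ and $\delta\le\min\{\varepsilon,\delta_0\}$, the boundary of robust fairness lies at

$$\frac1n+w=\Theta\Big(\frac{a\varepsilon\eta}{\ln(1/\delta)}\Big).$$

Taking $\eta=0$ in Theorem 4.5 shows that the factor $\varepsilon^2$ is necessary without reweighting.

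### 4.4 Robust Fairness for PoW

A PoW protocol could also reweight, by giving each account its own difficulty. Let account $j$ have a fixed hash rate $h_j$, known only to its owner, with $\sum_jh_j\le2$. Miners may send arbitrary messages. In each round the protocol chooses $m_j\in[1,K]$ and $\tau\le1/(4K)$ from the public history. At most one block is found, and account $j$ finds it with probability $\tau m_jh_j$.

Each block pays one unit, and blocks are the only proofs of work that the protocol sees. We assume that $n$ blocks are almost surely produced. Shares now refer to hash rate.

**Theorem 4.6.** *Let $a,\varepsilon\in(0,1/10]$. If such a protocol satisfies (F1) and (F2), then*

$$n\ge\frac{\ln(1/(4\delta))}{32Ka\varepsilon^2}.$$

The separation comes from information. A PoS protocol sees the stakes, so it knows who is behind. A PoW protocol has to estimate the hash rates from the blocks.

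## 5 Discussion

### 5.1 Threshold for Monopoly

The next result needs no condition on the reward or on the size of an account.

**Theorem 5.1.** *Let $w>0$.*

1. *If $K<\kappa$, then under every protocol an attacker with positive stake, facing honest accounts, can make her share converge to $1$ almost surely.*
2. *If $K>\kappa$, then under Floor-PoS and against every attacker, the share of every honest account almost surely has a positive limit inferior.*

### 5.2 Treatment for Selfish Mining

By Lemma 2.1, Floor-PoS repairs SL-PoS for any $K>2$, without changing its lottery. Lemma 2.2 gives a similar conclusion for selfish mining [8] and all other withholding and forking strategies within an epoch. Here $n$ and $w$ refer to the reward of a full epoch.

**Corollary 5.2.** *Run Floor-PoS on longest-chain epochs with $\kappa=9/4$, $K=7/3$ and $\varepsilon\le\eta=1/27$, and assume (5). Suppose that the attacker has initial share $x\in[a,1/9]$ and that all other accounts are honest with initial shares at least $a$. Then the event in (F2) holds for the attacker with probability at least $1-\delta$. For each honest account, the event in (F1) holds with probability at least $1-2\delta$.*

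### 5.3 The Need for Account History

A rule that looks only at current balances cannot replace the floors, however large $K$ is.

**Proposition 5.3.** *Let $\kappa>1$, and suppose that a protocol always gives equal multipliers to accounts with equal balances. Let one honest account have initial share $x<1/2$, and let the attacker hold the rest. She can ensure, with probability at least $1-\kappa^{-(1-2x)/w}$, that the honest reward fraction has limit superior at most $1/(1+\kappa)$.*

For $1/(1+\kappa)<x<1/2$, this loss does not vanish as $w\to0$.

### 5.4 Limitations

**Scope of the model.** The bias must be bounded in every round relative to a public step. Income from outside the lottery, such as a private advantage in extracting value from blocks, is not covered. The protocol cannot distinguish censorship from absence, so it also compensates some missed blocks.

**Small and late miners.** Accounts too small for (5) keep a positive share but may lose more than an $\varepsilon$ fraction. A late entrant has the income guarantee (4) and keeps her share. We do not bound her fraction of the rewards over a short horizon.

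**Remaining gaps.** We do not settle monopoly at $K=\kappa>1$, or the optimal rate for $\eta<\varepsilon$. For $\delta>\varepsilon$, a logarithmic gap remains. The constants in (5) are not optimized, and we claim no practical gain at the parameters tested in [1].

## 6 Related Work

**Incentive and Fairness.** The closest work is that of Huang et al. [1], whose definitions we extend. Fanti et al. [2] minimize the variance of shares over reward schedules for the proportional lottery, and find that neither constant nor geometric rewards resist strategic mining. Roșu and Saleh [3] and Tang [4] study the stability of shares under the same lottery. Naderi et al. [5] make the variance of shares vanish by paying every node partly according to its initial stake. Their participants are fixed and passive.

FruitChains [9] and proportional splitting [10] obtain approximate fairness in PoW by recording additional proofs of work. In Theorem 4.6, each such proof would count toward $n$. Gaži et al. [11] reduce the variance of selection within a committee.

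**Compounding and Pseudonyms.** Ahmed-Rengers and Kostiainen [6] observe that a small selection bias accumulates, and respond with round robin among long-term identities. Bahrani et al. [7] quantify how quickly unequal rewards per block centralize stake. Kwon et al. [12] give limits on equalizing power without a cost for extra identities, whereas our goal is to preserve shares. Yang et al. [13] show that lowering one account's election probability can benefit the attacker's other accounts. Lemma 4.3 controls the cumulative gain of all her accounts together.

**Selection with Feedback.** Favoring those who have waited is an old idea. It appears in Peercoin's coin age [14] and in Tendermint's weighted round robin [15], which also penalizes new validators to deter resets. Round robin has very small fluctuations, but its next leader is determined, so it has no finite $K$. Charging newcomers when pseudonyms are cheap is the principle studied by Friedman and Resnick [16]. That weak feedback sharply reduces fluctuations is known from the $(1+\beta)$-choice process of Peres et al. [17], whose analysis also uses exponential potentials.

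To our knowledge, the guarantee under adaptive bias, free accounts and compounding together is new, as is the matching lower bound. Condition (2) is in the spirit of Santha–Vazirani sources [18]. The proof of Lemma 2.2 uses the Catalan slots of Kiayias et al. [19].

## 7 Conclusion

Reweighting stake by a factor above the lottery's bias prevents monopoly, and reweighting by a smaller factor cannot. Above this threshold, Floor-PoS attains the optimal condition for robust fairness in the range of Section 4.3. Its dependence on $\varepsilon$ is better than any bounded reweighting of PoW can achieve. The price is a charge on new accounts. It would be valuable to raise the tolerated stake in Corollary 5.2 and to handle biases that are bounded only on average.

## A Missing Proofs

In one-round calculations, expectations are conditional on everything before the draw, and a superscript $+$ marks a value just after the round. We use Ville's inequality: a nonnegative supermartingale $\Psi$ ever reaches $b>0$ with probability at most $\Psi_0/b$.

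**Proof of Lemma 2.1.** Let $t_*=1/\max_iW_i$ and $f_j(t)=\prod_{i\ne j}(1-W_it)$. Account $j$ wins with probability $p_j=W_j\int_0^{t_*}f_j(t)\,dt$. Put

$$\tau=\int_0^{t_*}\prod_i(1-W_it)\,dt=\int_0^{t_*}(1-W_jt)f_j(t)\,dt.$$

Then $p_j\ge\tau W_j$, and summing gives $\tau\le1/W$. Both $1-W_jt$ and $f_j$ are nonincreasing on $[0,t_*]$, and the first has average at least $1/2$. By Chebyshev's integral inequality, $\tau\ge\frac12\int_0^{t_*}f_j(t)\,dt$. Hence $p_j\le2\tau W_j$. ∎

**Proof of Lemma 2.2.** A slot contributes at most one final block, so $\mathbb E[X_j]\le W_j/W$.

Call an honest slot $t$ *safe* if every interval of slots containing $t$ has more honest slots than attacker slots. We claim that its block becomes final. Let $d(v)$ be the greatest depth of an honest block from slots up to $v$. The previous checkpoint counts as an honest block of depth $0$ in slot $0$. The function $d$ rises by at least one in every honest slot.

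Suppose that, for some $v\ge t$, a chain from slots up to $v$ avoids the block of slot $t$ and has length at least $d(v)$. Take the least such $v$. The chain has no honest block from a slot in $(t,v]$, since the part preceding that block would contradict minimality. So its last honest block comes from a slot $u<t$. Its length is therefore at most

$$d(u)+\#\{\text{attacker slots in }(u,v]\}<d(u)+\#\{\text{honest slots in }(u,v]\}\le d(v).$$

This contradiction proves the claim, because the final chain has length at least $d(P)$.

Now condition on an honest account $j$ leading slot $t$. Read the other slots outward from $t$, in each direction, counting $+1$ for an attacker slot and $-1$ for an honest one. The two walks are independent. By the gambler's ruin formula, each reaches $+1$ with probability at most $1/3$. If neither does, $t$ is safe. Thus $\mathbb E[X_j]\ge\frac49W_j/W$. ∎

**Proof of Theorem 3.1.** Let $x_j(t)$ be the share of account $j$ after $t$ rounds when nobody changes accounts, and let $\mathcal F_t$ be the history. Suppose that the event

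$$\mathcal H=\{\mathbb E[x_j(t+1)\mid\mathcal F_t]<x_j(t)\}$$

has positive probability. Let the owner of $j$ move to a new account in round $t+1$ exactly when $\mathcal H$ occurs. On $\mathcal H$, her conditional expected share after that round is now at least $x_j(t)$. Her expected share therefore strictly exceeds $\mathbb E[x_j(t+1)]\ge x_j(0)$.

Every other account $i$ still has expected share at least $x_i(0)$. The expected shares then sum to more than $1$, which is impossible. So $\mathcal H$ is null, which means that $j$ wins with conditional probability at least $x_j(t)$. Summing over $j$ forces equality. ∎

**Proof of Lemma 4.2.** Follow the account until its next restart. At every draw in this period, $s\ge(1-3\gamma)\sigma z$. Define

$$G=\ell-s,\qquad u=\gamma\sigma(z-1),\qquad g=\sigma(z^+-z)=\rho\tau\sigma z.$$

Then $u^+=u+\gamma g$ and, by (3), $G^+\le G+g-X$. Since $\tau s\le1$, $\rho\le3\kappa/2$ and $\gamma\le1/16$,

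$$g\le\frac{\rho\tau s}{1-3\gamma}\le2\kappa,\qquad\text{so}\qquad\theta g\le\frac14.$$

If $G>0$, the account is boosted and $\mathbb E[X]\ge K\tau s$. As $X\in[0,1]$, convexity gives

$$\mathbb E[e^{-\theta X}]\le1-(1-e^{-\theta})\mathbb E[X]\le\exp\big(-\theta(1-\theta/2)K\tau s\big).$$

Moreover, $(1-\theta/2)(1-3\gamma)\ge1-\eta/4\ge\rho/K$. Hence $(1-\theta/2)K\tau s\ge g$, and $\mathbb E[e^{\theta G^+}]\le e^{\theta G}$.

If $G\le0$, then $e^{\theta G^+}\le e^{\theta G}+e^{\theta g}-1\le e^{\theta G}+2\theta g$.

In both cases, the process $\Psi=e^{-\theta u}(e^{\theta G}+2/\gamma)$ satisfies

$$\mathbb E[\Psi^+]\le e^{-\theta u}e^{-\theta\gamma g}\Big(e^{\theta G}+\frac2\gamma(1+\theta\gamma g)\Big)\le\Psi.$$

Initially $G=-L$, so $\Psi_0\le3/\gamma$. By Ville's inequality, with probability at least $1-(3/\gamma)e^{-\theta D}$, we have $G<u+D$ throughout the period, including after its last draw if there is one. Substituting (3) and using $z\ge1$ gives (4).

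Since $L+D\le\gamma\sigma$, inequality (4) implies $s\ge2\gamma\sigma+(1-3\gamma)\sigma z$. On this event the restart rule is therefore never triggered. ∎

**Proof of Lemma 4.3.** *The value of an account.* Let

$$h(d)=\begin{cases}\theta^{-1}e^{\theta d-1},&d\le1/\theta,\\ d,&d\ge1/\theta.\end{cases}$$

This function is convex, $h(d)\ge\max\{d,0\}$, and $h'(d)=\min\{1,e^{\theta d-1}\}$. For each account put

$$y=\gamma\sigma+\big((1-\gamma)\sigma-1/\theta\big)z=\ell+(L-1/\theta)z,\qquad V=y+h(s-y).$$

The value $V$ has three properties.

- We always have $V\ge\max\{s,y\}$.
- A newly opened or restarted account has $y=s-1/\theta$, so $V=s$.
- We have $V\le\max\{s,y+1/\theta\}\le\max\{s,\sigma z\}$. After the restart rule, this is at most $s/(1-3\gamma)$.

Let $\Phi$ be the sum of $V$ over the accounts of the given miners. It bounds their total balance from above. Opening, closing and restarting accounts cannot increase it. Its initial value satisfies $\Phi_0\le s_0/(1-3\gamma)$, and $\Phi_0=s_0$ in the first round.

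*One account in one round.* Put $r=\rho\tau$ and $q=h'(s-y^+)\in(0,1]$. Note that $y^+-y=r(y-\gamma\sigma)$. Convexity gives $h(s-y)\ge h(s-y^+)+q(y^+-y)$, and hence

$$y^++h(s-y^+)\le V+r(1-q)(y-\gamma\sigma).$$

Since $V\ge(1-q)y+qs$, the right side is at most $(1+r)V-c$, where

$$c=r\big((1-q)\gamma\sigma+qs\big).$$

A reward $X\in[0,1]$ adds at most $JX$ to the value, where $J=h'(s+1-y^+)\le\min\{1,e^\theta q\}$. Thus

$$V^+\le(1+r)V-c+JX.\tag{6}$$

We claim that

$$e^\theta J\,\mathbb E[X]\le c.\tag{7}$$

Because $e^{2\theta}\le e^{\eta/4}\le1+\eta/2$, condition (2) bounds the left side by $rqms$, where $m$ is the multiplier. This proves (7) for an unboosted account.

For a boosted account, $\sigma\le s<\ell\le\sigma z$. By (3), $\ell>\sigma$ forces $(1-\gamma)\sigma>L>1/\theta$, so $y^+\ge y$. Therefore $s-y^+<\ell-y=-(L-1/\theta)z$. Since $\theta L\ge2$ and $z\ge1$,

$$qz\le z\,e^{-(\theta L-1)z-1}\le e^{-\theta L}=\frac\gamma{2K}.$$

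In particular $q\le1/2$, and $rqKs\le rK\sigma qz\le r\gamma\sigma/2\le c$. This proves (7).

*Summing over accounts.* Let $Y=\sum_jJ_jX_j\in[0,1]$, where the sum runs over the accounts of the given miners. For $0<t\le\theta$, inequality (7) gives

$$\mathbb E[e^{tY}]\le1+te^\theta\,\mathbb E[Y]\le\exp\Big(t\sum_jc_j\Big).$$

By (6) and $\bar z^+=(1+r)\bar z$,

$$\frac{\Phi^+}{\bar z^+}\le\frac\Phi{\bar z}+\frac{Y-\sum_jc_j}{\bar z^+}.$$

The number $\bar z^+\ge1$ is fixed before the draw, so we may take $t=\theta/\bar z^+$. It follows that $\exp(\theta\Phi/\bar z)$ is a supermartingale. By Ville's inequality, $\Phi\le\bar z(\Phi_0+D)$ at all times with probability at least $1-e^{-\theta D}$. ∎

**Proof of Theorem 4.4.** Take $D=\theta^{-1}\ln(9/(\gamma^2\delta))$ and $Q=L+D$. Then

$$Q=\frac1\theta\ln\frac{18K}{\gamma^3\delta}\le\frac{24\kappa}\eta\ln\frac{50K}{\varepsilon\delta},$$

so (5) gives

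$$Q\Big(\frac1n+w\Big)\le\frac{\gamma a}2.\tag{8}$$

In particular $Q\le\gamma aS_0$, so Lemma 4.2 applies to every honest account opened with share at least $a$. It fails with probability at most $\gamma\delta/3$. Each use of Lemma 4.3 fails with probability at most $\delta/9$.

*Shares in (F1) and (F3).* Let the account be opened with share $x$ when the supply is $S\ge S_0$. By Lemma 4.2, its balance stays at least $(1-3\gamma)xSz$. By Lemma 4.3 applied to all miners, the supply stays at most $zS(1+\gamma)/(1-3\gamma)$. The share therefore stays at least

$$\frac{(1-3\gamma)^2}{1+\gamma}\,x\ge(1-7\gamma)x\ge(1-\varepsilon)x.$$

*Rewards in (F1).* Put $I=S_0(Z-1)$, so that $Z=1+wI$. Lemma 4.3, applied to all miners from the first round, gives $N\le I+QZ$. Suppose that $N\ge n$. By (8), $Q\le N/4$ and $Qw\le1/2$. Hence $N\le3I/2+N/4$, so $I\ge n/2$. Using (8) again,

$$QZ=QI\Big(\frac1I+w\Big)\le\gamma aI.\tag{9}$$

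Thus $N\le(1+\gamma)I$. By (4) and (9), the honest account has earned at least $(1-3\gamma)xI$. Therefore $\lambda\ge(1-3\gamma)x/(1+\gamma)\ge(1-\varepsilon)x$.

*Condition (F2).* Keep the event that gives (9), and apply Lemma 4.3 also to the coalition. Its balance stays at most $Z(xS_0+D)\le(1+\gamma)xS_0Z$. When $N\ge n$, its reward is at most $xI+DZ\le(1+\gamma)xI$.

Consider the honest accounts for which the event of Lemma 4.2 fails. Their total initial share has mean at most $(\gamma\delta/3)(1-x)$. By Markov's inequality, it exceeds $\gamma(1-x)$ with probability at most $\delta/3$. Outside this event, the honest accounts together always hold at least $(1-4\gamma)(1-x)S_0Z$. When $N\ge n$, they have earned at least $(1-4\gamma)(1-x)I$.

Hence the coalition's share at all times, and its reward fraction when $N\ge n$, are at most

$$\frac{(1+\gamma)x}{(1+\gamma)x+(1-4\gamma)(1-x)}\le\frac{1+\gamma}{1-4\gamma}\,x\le(1+\varepsilon)x.$$

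In each of the three cases, the failure probabilities sum to less than $\delta$. ∎

**Proof of Theorem 4.5.** Throughout, the attacker pays one unit per round to an account chosen with probability $\tau\max\{m_j,\kappa\}s_j$, where $\tau$ normalizes the sum to $1$. This choice has $\tau\le1/W$ and satisfies both bounds in (2) for all accounts. Since $\kappa\le\max\{m_j,\kappa\}\le(1+\eta)\kappa$, an account with share $x$ wins with probability between $x/(1+\eta)$ and $(1+\eta)x$. Put $\hat a=(1+3\varepsilon)a$, and take $\delta_0\le1/20$.

*Step 1: lucky runs.* Let $aM\ge1/10$. Fix a history after which the supply $S$ is at least $M$ and account $A$ has share at least $(1-\varepsilon)a$. We claim that, with probability at least

$$\pi(M)=\exp\big(-C_1(1+aM\varepsilon(\varepsilon+\eta))\big),$$

there is a $T$ such that $A$ wins more than $\hat aT+3\varepsilon aM$ of the next $T$ rounds. Here $C_1$ is an absolute constant.

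Set

$$\zeta=\max\big\{\varepsilon,\eta,\min\{1,(aM)^{-1/2}\}\big\},\qquad H_1=3\varepsilon aM,\qquad H_0=\frac{\zeta aM}{10}.$$

Let $Y_T$ be the number of her wins minus $\hat aT$, stopped on leaving $(-H_0,H_1]$. Before it stops, her balance is at least

$$(1-\varepsilon)aS+\hat aT-H_0\ge(1-\varepsilon-\zeta/10)\,a(S+T).$$

So she wins with probability at least $p=(1-\varepsilon-\zeta/10)a/(1+\zeta)$. Define $\xi$ by $\hat a=(1+\xi)p$. Since $\varepsilon\le1/10$ and $\zeta\le1$,

$$\zeta\le\xi\le\tfrac54\zeta+10\varepsilon\le\min\{12\zeta,\tfrac94\}.$$

Let $\phi=4\xi$ and $\psi(t)=\ln(1+p(e^t-1))$. For $0\le t\le\phi$ we have $pt\le4\hat a\le0.52$. As also $p\le1/10$,

$$\psi'(t)\ge\frac{p(1+t)}{1+pt}\ge p\Big(1+\frac t2\Big).$$

Integrating gives $\psi(\phi)\ge p\phi(1+\phi/4)=\phi\hat a$. Thus $e^{\phi Y_T}$ is a bounded submartingale. It stops almost surely, since a sufficiently long run of wins forces an exit. By optional stopping, the upper exit has probability at least

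$$(1-e^{-\phi H_0})\,e^{-\phi(H_1+1)}.$$

Here $\phi\le9$ and $\phi H_0\ge0.4\,\zeta^2aM\ge0.04$. Also $\phi H_1\le144\,\varepsilon\zeta aM$, and

$$\varepsilon\zeta aM\le aM\varepsilon(\varepsilon+\eta)+\varepsilon\sqrt{aM}\le2aM\varepsilon(\varepsilon+\eta)+1.$$

This proves the claim.

*Step 2: the horizon.* Start with two accounts, $A$ with share $a$ and $B$ with share $1-a$, neither of which is ever closed. If $an<1/10$, then $A$ wins none of the first $n$ rounds with probability at least $1-2an>0.8$, contradicting (F1). So $an\ge1/10$.

By (F1), with probability at least $1-\delta$ she wins at least $(1-\varepsilon)an$ of the first $n$ rounds. Her share is then at least $(1-\varepsilon)a$. A lucky run with $M=n$ brings her wins above

$$(1-\varepsilon)an+\hat aT+3\varepsilon an\ge(1+\varepsilon)a(n+T).$$

Hence (F2) implies $\delta\ge(1-\delta)\pi(n)$.

*Step 3: $aS_0\ge1/10$.* Suppose otherwise. Start with $k=\lfloor1/a\rfloor\ge10$ equal accounts, and play $T=\lceil S_0\rceil$ rounds. Then $T<(k+11)/10\le k/4$. At most $k/4$ accounts have won. Together they hold at least half of the supply, and each has share at least $1/(2T)\ge a$. Let each winner now move to a new honest account.

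By (F3), the expected sum of the limits inferior of the winners' shares is at least $(1-\varepsilon)(1-\delta)/2$. For each initial account $j$, apply (F1) to the play in which $j$ stays open even if it wins. The two plays agree when $j$ has not won by round $T$. So the probability that $j$ is a non-winner whose share has limit inferior at least $(1-\varepsilon)/k$ is at least $\Pr[j\text{ is a non-winner}]-\delta$.

The expected sum of all the limits inferior is therefore at least

$$(1-\varepsilon)\Big(\frac{1-\delta}2+\frac34-\delta\Big)>1,$$

which is impossible.

*Step 4: the reward.* Return to the two accounts of Step 2, and apply Step 1 at the start with $M=S_0$. After the lucky run, $A$ has share above $\hat a$. Let her then move to a new honest account. By (F3), with conditional probability at least $1-\delta$, her share has limit inferior at least $(1-\varepsilon)\hat a>(1+\varepsilon)a$. The difference between her share and her reward fraction tends to zero. Hence (F2) implies $\delta\ge(1-\delta)\pi(1/w)$.

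We have shown $\pi(M)\le2\delta$ for both $M=n$ and $M=1/w$. For small enough $\delta_0$, this gives $aM\varepsilon(\varepsilon+\eta)\ge\ln(1/\delta)/(2C_1)$ in both cases. The theorem follows with $C=4C_1$. ∎

**Proof of Theorem 4.6.** Consider two worlds, in both of which $B$ is honest with hash rate $1-a$. In world 1, $A$ is honest with rate $(1+4\varepsilon)a$. In world 0, she has rate $a$ but sends the messages that she would send in world 1. Let $\mu_0,\mu_1$ be the laws of the public history up to the $n$-th block. Let $\mathcal H$ be the event that her reward fraction then exceeds $(1+\varepsilon)a$.

Her share in world 1 is $x=(1+4\varepsilon)a/(1+4\varepsilon a)$. For $a,\varepsilon\le1/10$ we have $(1-\varepsilon)x>(1+\varepsilon)a$. Thus (F1) gives $\mu_1(\mathcal H^c)\le\delta$, and (F2) gives $\mu_0(\mathcal H)\le\delta$. The Bretagnolle–Huber inequality [20] states that

$$\mu_0(\mathcal H)+\mu_1(\mathcal H^c)\ge\tfrac12e^{-\mathrm{KL}(\mu_0\|\mu_1)}.$$

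Hence $\mathrm{KL}(\mu_0\|\mu_1)\ge\ln(1/(4\delta))$.

After a given history, let $p$ be her chance of winning the round in world 0. In world 1 it is $(1+4\varepsilon)p$. The chance of $B$ is the same in both worlds, and the round is empty with probability at least $1/2$. Bounding relative entropy by $\chi^2$-divergence, the round contributes at most

$$\frac{(4\varepsilon p)^2}p+2(4\varepsilon p)^2\le32\varepsilon^2p.$$

In world 0, $p$ is at most $Ka$ times the probability that the round has a block. So the expected sum of $p$ up to the $n$-th block is at most $Kan$. By the chain rule, $\mathrm{KL}(\mu_0\|\mu_1)\le32Ka\varepsilon^2n$. ∎

**Proof of Theorem 5.1.** *Part 1.* The attacker keeps one account, with balance $s_A$. Let $s_H$ be the total honest balance. She selects one winner per round, with probability $\kappa\tau W_j$ for her account and $\tau W_j$ for the others, where $\tau$ normalizes the sum.

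Put $\nu=\kappa/K>1$. Let $\Lambda$ start at zero, rise by $\nu/s_H$ at an honest win, and fall by $1/s_A$ at her win, using the balances before the draw. Its drift is at most $\nu K\tau-\kappa\tau=0$. The sum of its squared increments is bounded by a constant, since each win raises the relevant denominator by one. Its martingale part is therefore bounded in $L^2$, and $\Lambda$ is almost surely bounded above.

Comparing sums with integrals gives $\Lambda=\nu\ln s_H-\ln s_A+O(1)$. Thus $s_H=O(s_A^{1/\nu})$ almost surely. Since $s_A+s_H\to\infty$, her share tends to $1$.

*Part 2.* Let $S$ denote the supply. If $S$ stays bounded, the claim is immediate, because an honest balance never falls. By Lemma 4.3 with $D\to\infty$, the ratio $S/Z$ is almost surely bounded. So if $S\to\infty$, then $Z\to\infty$ and $\sum\tau=\infty$. By (2), the account's conditional expected rewards then have an infinite sum. Rewards lie in $[0,1]$, so Lévy's extension of the Borel–Cantelli lemma gives $s\to\infty$.

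Choose $D$ with $(3/\gamma)e^{-\theta D}=1/2$. By Lemma 4.2, each restart at a balance of at least $(L+D)/\gamma$ is the last one with conditional probability at least $1/2$. On $\{s\to\infty\}$ there are therefore almost surely finitely many restarts. From then on $s\ge(1-3\gamma)\sigma z$, so $s/Z$ is bounded away from zero. Since $S/Z$ is bounded, $s/S$ is bounded away from zero too. ∎

**Proof of Corollary 5.2.** While the attacker's share is at most $1/8$, her weight is at most $\frac73\cdot\frac17=\frac13$ of the honest weight, so Lemma 2.2 applies. Modify the game by switching permanently to the exact lottery, with $\tau=1/W$, if her share ever exceeds $1/8$. The modified game satisfies (2) in every round.

By Theorem 4.4, with probability at least $1-\delta$, the event in (F2) holds and her share stays at most $(1+\varepsilon)/9<1/8$. On this event the switch never happens, so the two games agree. A union bound gives the claim for (F1). ∎

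**Proof of Proposition 5.3.** Let $d$ be the attacker's total balance minus the honest balance. Initially $d=(1-2x)/w$. While $d\ge0$, she holds one account equal to the honest account, and keeps any remainder in a second account. She biases the lottery as in the proof of Theorem 5.1(1).

The two equal accounts have equal weights, so the honest account wins with probability at most $1/(1+\kappa)$. Hence $\kappa^{-d}$ is a supermartingale until $d$ becomes negative. By Ville's inequality, that happens with probability at most $\kappa^{-(1-2x)/w}$. Otherwise the bound on the winning probability holds forever, and the strong law for bounded martingale differences completes the proof. ∎
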